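\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prb}[thm]{Problem}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\End}{\operatorname{End}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\ED}{\operatorname{ED}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}

\begin{document}

\title{Euclidean distance degrees\\ of real reductive groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
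Baaijens and Draisma proved that $\SL_n$ has Euclidean distance degree
$n2^{n-1}$. We extend their theorem to all connected reductive subgroups
of $\SL_n$: for a general weighted Frobenius norm, the degree is given by
an explicit formula in the roots and weights. For all but finitely many
irreducible representations of any simple group, the same formula holds
for the ordinary Frobenius norm of a general inner product. We obtain
closed forms for tori, for groups of rank one, and for the real, complex
and quaternionic special linear groups.
\end{abstract}

\maketitle

\section{The weighted distance to a matrix group}

Fix a real vector space $V$ of dimension $n$ with an inner product
$(.|.)$, and let $a^t$ denote the transpose of $a \in \End(V)$. Two
positive definite symmetric matrices $y,z \in \End(V)$ determine an inner
product
\[ \la a,b \ra_{y,z}:=\tr(a^t y b z) \]
on $\End(V)$, whose norm is called a {\em weighted Frobenius norm}. The
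choice $y=z=1$ gives the ordinary Frobenius norm. More generally,
$z=y^{-1}$ gives the ordinary Frobenius norm associated with the inner
product $(v|yw)$ on $V$.

Let $G \subseteq \GL(V)$ be a real algebraic group with complexification
$G_\CC$, and extend $\la .,. \ra_{y,z}$ bilinearly to $\End(V_\CC)$. An
element of $G$ nearest to a matrix $u$ is a critical point of
$d_u(x):=\la x-u,x-u \ra_{y,z}$. For $u$ {\em general}, that is, outside
a suitable proper Zariski-closed set, the number of critical points of
$d_u$ on $G_\CC$ is finite and constant. It is the {\em Euclidean
distance degree} (ED degree) of \cite{DHOST}. We denote it by
$\ED_{y,z}(G)$, and abbreviate $\ED_{1,1}(G)$ to $\ED(G)$.

\begin{prb} \label{prb:main}
For a reductive group $G$, express the ED degree in terms of the roots of
$G_\CC$ and the weights of $V_\CC$.
\end{prb}

The main theorem of Baaijens and Draisma \cite{BD} is that
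$\ED(\SL(V))=n2^{n-1}$. As they observe, the inner product is irrelevant
for this group, and for the same reason so are $y$ and $z$. Their theorem
therefore describes what happens for general $y$ and $z$, and it is in
this form that we extend it to other groups.

The reduction to diagonal matrices in \cite{BD} was later extended to
orthogonally invariant matrix varieties \cite{DLOT} and to polar
representations \cite{BikDraisma}. See also \cite{LLY} for flag and
Stiefel manifolds, and \cite{JS} for numerical projection onto $\SL_n$.
Such reductions need many isometries, which most matrix groups lack. In
another direction, Kaveh \cite{Kaveh} related the critical points of a
general {\em linear} function on $G_\CC$ to the Euler characteristic of a
hyperplane section, and Kiritchenko \cite{Kir06,Kir07} computed that Euler
characteristic from the weight polytope. Her formula is the result closest
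to ours. It applies to $d_u$ when $\la x,x \ra_{y,z}$ is constant on $G$.
Otherwise $d_u$ has a quadratic part, and even for general $y,z$ its zero
set is usually singular at infinity, so that formulas for general
hypersurfaces do not apply.

Section~\ref{sec:euler} contains the tools for handling these
singularities. In Section~\ref{sec:reductive} we prove our main result,
Theorem~\ref{thm:main}, which solves Problem~\ref{prb:main} for general
$y,z$ and every connected reductive $G \subseteq \SL(V)$. In
Section~\ref{sec:general} we return to the setting of \cite{BD}, with a
single inner product on $V$. The formula bounds the ED degree for every
inner product, and we show that a general one attains the bound under a
numerical condition, which for a given simple group excludes only finitely
many irreducible representations. For special inner products, such as the
standard one for the symplectic groups, we claim only the bound.
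Section~\ref{sec:closed} gives closed forms. There we recover $n2^{n-1}$
and find, for instance, that the real algebraic group $\SL_m(\CC)$ has ED
degree $m(m+1)2^{m-2}$.

\section{The ED degree and Euler characteristics}
\label{sec:euler}

Call a linear space $S$ of symmetric matrices {\em admissible} if it
contains $1$ and is stable under the action $x \cdot z:=xzx^t$ of $G$.
The main example is the space $\Sym^2 V$ of all symmetric matrices. If $G$
preserves the inner product, then $\RR 1$ is admissible too. We let $y$
and $z$ range over an admissible space $S$.

The trace form identifies $S$ with $S^*$, and viewing $y$ as a linear
form we have $\la x,x \ra_{y,z}=y(x \cdot z)$. Put
$E:=S_\CC^* \times S_\CC \times \End(V_\CC) \times \CC$. For
$p=(y,z,\omega,c) \in E$ and $x \in G_\CC$ define
\[ f(x,p):=y(x \cdot z)+\tr(\omega x)+c. \]
Let $\Omega \subseteq G_\CC \times E$ be the set where $f \neq 0$, and
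$\Omega_p$ its fibre over $p$.

Maxim, Rodriguez and Wang \cite[Theorem 1.2]{MRW} proved that the ED degree
of a smooth closed subvariety $Y$ of affine space is $(-1)^{\dim Y}$
times the Euler characteristic of $\{x \in Y \mid d_u(x)+c \neq 0\}$,
for general $u$ and $c$. So if $G_\CC$ is connected and closed in
$\End(V_\CC)$, then for all positive definite $y,z \in S$ we have
\begin{equation} \label{eq:MRW}
\ED_{y,z}(G)=(-1)^{\dim G} \chi(\Omega_{(y,z,\omega,c)})
\quad \text{for general } (\omega,c).
\end{equation}
We will compute the general value of the constructible function $p \mapsto
\chi(\Omega_p)$ by localisation at the origin of $E$.

\subsection*{Local Chern classes}

Let a complex torus $H$ act on a smooth quasi-projective variety $Y$ with
finitely many fixed points. Ohmoto \cite[Theorem 1.1]{Ohmoto} assigns to
each invariant constructible function $\phi$ on $Y$ an equivariant
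Chern--Schwartz--MacPherson class $c^H(\phi) \in H^*_H(Y)$. This class is
additive in $\phi$, equals the total equivariant Chern class of $TY$ for
$\phi=1$, and commutes with proper push-forward, where functions are pushed
forward by taking Euler characteristics of fibres. It is also compatible
with products and with restriction to invariant open sets; see
\cite[\S 4]{Ohmoto} and \cite[\S 2]{Weber}.

For a fixed point $o$, let $J_o(\phi)$ be the restriction of $c^H(\phi)$
to $o$, divided by the product of the weights of $T_oY$. This is a rational
function on the Lie algebra of $H$. We omit $o$ when it is the origin of a
vector space, and we write $[\,\cdot\,]$ for the indicator function of a
condition. The properties above and the localisation theorem give the
following rules.
\begin{enumerate}
\item[(J1)] $J_o(\phi)$ is additive in $\phi$, is multiplicative for
Cartesian products, and depends only on an invariant Zariski-open
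neighbourhood of $o$.
\item[(J2)] On a line with coordinate $q$ of weight $w$ we have
$J([q=0])=1$ and $J([q \neq 0])=1/w$.
\item[(J3)] If $\pi:Y \to Y'$ is proper and equivariant, then
$J_{o'}(\pi_*\phi)$ is the sum of the $J_o(\phi)$ over the fixed points
$o$ above $o'$.
\item[(J4)] If $Y$ is a representation, then $J(\phi)/J(1)$ is regular at
$0$, and its value there is the value of $\phi$ at a general point of $Y$.
\end{enumerate}
To see (J4), note that $J(\phi)/J(1)=c^H(\phi)|_0/\prod_w(1+w)$, with $w$
running over the weights of $Y$, and that the class of a function supported
on a proper subvariety has no term of degree zero.

The next lemma deals with the singularities at infinity. Its proof follows
Weber's idea \cite{Weber} of deducing an unknown local class from those at
the other fixed points. We say that a function $g$ has weight $w$ if
$g(hx)=h^w g(x)$ for all $h \in H$.

\begin{lm} \label{lm:hyperbolic}
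Let $Y$ be a representation of $H$ without zero weights, and let $q,q'$
be coordinates on $\CC^2$ of non-zero weights $w,w'$. Let $\phi$ be an
invariant constructible function on $Y$ and $g$ a polynomial on $Y$ of
weight $w+w'$. Then
\[ J(\phi \cdot [qq'+g \neq 0])=\frac{J(\phi)}{ww'}+J(\phi \cdot [g \neq 0]), \]
where the left-hand side is computed on $Y \times \CC^2$ and the
right-hand side on $Y$.
\end{lm}

To prove this, set $\psi:=\phi \cdot [g \neq 0]$. Compactify the $q'$-line,
and extend $\psi \cdot [qq'+g=0]$ by zero to $Y \times \CC \times \PP^1$.
The push-forward of this function to $Y \times \CC$ is $\psi \cdot [q \neq
0]$, for which $J$ equals $J(\psi)/w$. There are two fixed points above the
origin, at $q'=0$ and $q'=\infty$. Near the second we use the coordinate
$q''=1/q'$, of weight $-w'$, and we replace $q$ by $q+gq''$, which again
has weight $w$. The function becomes $\psi \cdot [q+gq''=0] \cdot [q'' \neq
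0]$, so this point contributes $-J(\psi)/w'$. By (J3),
\[ J(\psi \cdot [qq'+g=0])=J(\psi)\left(\frac1w+\frac1{w'}\right). \]
Subtracting this from $J(\psi)(1+1/w)(1+1/w')$ gives
$J(\psi \cdot [qq'+g \neq 0])=J(\psi)(1+1/(ww'))$. On the support of
$\phi-\psi$ we have $g=0$, so that $J((\phi-\psi) \cdot [qq'+g \neq
0])=J(\phi-\psi)/(ww')$. Adding the last two identities proves the lemma.

\section{Reductive groups}
\label{sec:reductive}

From now on $G_\CC$ is connected and reductive. Let $T \subseteq G_\CC$
be a maximal torus, $r$ its dimension, $M$ its character lattice, and $W$
the Weyl group. Let $\Phi^+ \subseteq \Phi$ be a set of positive roots in
the root system, and $C \subseteq M_\RR^*$ the closed chamber on which they
are non-negative. We normalise the measure on $M_\RR$ so that $M$ has
covolume one. Let $P \subseteq M_\RR$ be the convex hull of the weights of
$V_\CC$. Throughout, {\em we assume that $0$ lies in the interior of $P$}.
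This holds whenever $G \subseteq \SL(V)$, since the weights then span
$M_\RR$ and add up to zero. In particular, it holds if $G$ is semisimple
or compact.

Let $S$ be admissible, and let $a_1,\ldots,a_N$ be the weights of $S_\CC$,
listed with multiplicities. For $S=\Sym^2V$ they are the sums
$\lambda_i+\lambda_j$, $i \leq j$, of the weights
$\lambda_1,\ldots,\lambda_n$ of $V_\CC$. For $a \in M$ and $I \subseteq
\{1,\ldots,N\}$ define rational functions of $\xi,\eta \in M_\RR^*$ by
\[ \rho_a:=\frac{a(\xi)a(\eta)}{(1-a(\xi))(1-a(\eta))}, \qquad
\pi_I:=\prod_{i \in I}(1-\rho_{a_i}) \prod_{i \notin I} \rho_{a_i}, \]
and define the polyhedron
\[ Q_I:=\conv(P \cup \{a_i \mid i \in I\})-\cone(\Phi^+). \]
For small $\xi,\eta$ in the interior of $C$, set
\begin{equation} \label{eq:Psi}
\Psi(\xi,\eta):=\frac{r!}{\prod_{\alpha \in \Phi^+} \rho_\alpha}
\sum_I \pi_I \int_{Q_I} \frac{d\mu}{(1-\mu(\xi+\eta))^{r+1}}.
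\end{equation}
The integrals are rational functions, written out in \eqref{eq:Brion}
below, so $\Psi$ extends to a rational function on $M_\RR^* \times M_\RR^*$.

\begin{thm} \label{thm:main}
The rational function
\[ \sum_{v,w \in W} \Psi(v\xi,w\eta) \]
is regular at $\xi=\eta=0$. Let $\delta(G,S)$ be its value there. Then
$\ED_{y,z}(G) \leq \delta(G,S)$ for all positive definite $y,z \in S$, and
equality holds for general $y,z \in S$.
\end{thm}

The proof occupies the next three subsections. We write $\zeta:=\xi+\eta$.

\subsection*{A compactification}

Choose a rational fan with support $C$ such that, on each of its cones,
the weights of $V_\CC$ and $S_\CC$ together are totally ordered as
functions. Let $U^-,U^+$ be the maximal unipotent subgroups with roots
$-\Phi^+,\Phi^+$, identified with their Lie algebras by the exponential map.
We use the following facts on regular compactifications; see \cite[\S
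3.1]{Brion98} and \cite[\S 6.2]{BrionKumar}. After passing to a suitable
unimodular refinement of the fan, there is a smooth projective $G_\CC
\times G_\CC$-equivariant compactification $X$ of $G_\CC$ with these two
properties.
\begin{enumerate}
\item Let $\sigma$ be a maximal cone, and $e_1,\ldots,e_r$ the basis of $M$
dual to its primitive generators. Embed $T$ in $\CC^r$ by the coordinates
$\tau_i:=t^{-e_i}$. Then $(g_-,t,g_+) \mapsto g_-tg_+$ extends to an
isomorphism from $U^- \times \CC^r \times U^+$ onto an open set $X_\sigma
\subseteq X$, in which $G_\CC$ is given by $\tau_1 \cdots \tau_r \neq 0$.
\item Let $x_\sigma$ be the origin of $X_\sigma$. The $T \times T$-fixed
points of $X$ are the points $v x_\sigma w$ with $v,w \in W$ and $\sigma$
maximal, and these are pairwise distinct.
\end{enumerate}
By Borel's fixed point theorem, the charts $vX_\sigma w$ cover $X$.

Let $\lambda$ be the weight of $V_\CC$ that is largest on $\sigma$. As $0$
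is interior to $P$, this weight is positive on $\sigma \setminus \{0\}$.
Hence $t^\lambda$, and with it the matrix $g_-tg_+$, tends to infinity at
every boundary point of the chart. So $G_\CC$ is closed in $\End(V_\CC)$,
and \eqref{eq:MRW} applies.

The support function of $Q_I$ is finite exactly on $C$, and on $\sigma$ it
equals the largest element $q_{\sigma,I}$ of $\{\lambda\} \cup \{a_i \mid i
\in I\}$. Brion's formula \cite{Brion88}, in the version for polyhedra
without lines \cite{Barvinok}, says that for general $\zeta \in C$
\[ \int_{Q_I} \exp(\mu(\zeta))\, d\mu=\sum_\sigma
\frac{\exp(q_{\sigma,I}(\zeta))}{e_\sigma(\zeta)},
\qquad e_\sigma(\zeta):=e_1(\zeta) \cdots e_r(\zeta). \]
Take $\zeta$ small, replace it by $s\zeta$, multiply by $s^r\exp(-s)$, and
integrate over $s>0$. The result is
\begin{equation} \label{eq:Brion}
r!\int_{Q_I} \frac{d\mu}{(1-\mu(\zeta))^{r+1}}
=\sum_\sigma \frac{1}{e_\sigma(\zeta)(1-q_{\sigma,I}(\zeta))}.
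\end{equation}

\subsection*{A normal form at infinity}

The torus $H:=T \times T \times \CC^*$ acts on $X \times E$, with
$(s_1,s_2,s)$ sending $(x,y,z,\omega,c)$ to
\[ (s_1xs_2,\ s\,(y \circ s_1^{-1}),\ s\,(s_2^{-1} \cdot z),\
s^2 s_2^{-1} \omega s_1^{-1},\ s^2c). \]
This multiplies $f$ by $s^2$, so $\Omega$ is invariant. We write
$(\xi,\eta,\theta)$ for an element of the Lie algebra of $H$. Because of
the factor $\CC^*$, the only fixed points are the $(vx_\sigma w,0)$.

Fix $\sigma$, and number the weights so that $\lambda_1=\lambda$ and
\[ a_1 \geq \ldots \geq a_k \geq \lambda \geq a_{k+1} \geq \ldots \geq a_N
\quad \text{on } \sigma. \]
Choose corresponding weight bases of $V_\CC$ and $S_\CC$. On $X_\sigma
\times E$, let $z_i$ be the coordinates of $g_+ \cdot z$, let $y_i$ be
those of $y \circ g_-$ in the dual basis, and let $\omega_{ij}$ be the
entries of $g_+ \omega g_-$. Together with $c$ and the coordinates on
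$X_\sigma$, these form a coordinate system in which $H$ acts linearly, and
\[ f=\sum_{i=1}^N y_iz_it^{a_i}+\sum_{i=1}^n \omega_{ii}t^{\lambda_i}+c. \]
A character $t^a$ with $a \leq 0$ on $\sigma$ is a monomial in the
$\tau_i$. Therefore
\[ \ell:=t^{-\lambda}\Big(f-\sum_{i=1}^k y_iz_it^{a_i}\Big) \]
equals $\omega_{11}$ plus a polynomial in the other coordinates. It has the
same weight as $\omega_{11}$, and we take it as a coordinate instead of
$\omega_{11}$. Put $b_j:=a_j$ for $j \leq k$ and $b_{k+1}:=\lambda$, and
define polynomials
\begin{equation} \label{eq:nested}
f_{k+1}:=\ell, \qquad f_j:=y_jz_j+t^{b_{j+1}-b_j}f_{j+1}
\quad (j=k,\ldots,1).
\end{equation}
Then $f=t^{b_1}f_1$, so in this chart $\Omega$ is given by $\tau_1 \cdots
\tau_r f_1 \neq 0$. The weights of the coordinates are as follows, with
$\alpha$ running over $\Phi^+$.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$U^-$ & $U^+$ & $\tau_i$ & $y_j$ & $z_j$ & $\ell$\\
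\hline
$-\alpha(\xi)$ & $-\alpha(\eta)$ & $-e_i(\zeta)$ & $\theta-a_j(\xi)$ &
$\theta-a_j(\eta)$ & $2\theta-\lambda(\zeta)$
\end{tabular}
\end{center}

\subsection*{The sum over the fixed points}

Set
\[ K_j:=J([\tau_1 \cdots \tau_r f_j \neq 0])\,/\,J([\tau_1 \cdots \tau_r \neq 0]). \]
By (J1), this ratio is unchanged if we drop coordinates that do not occur
in it. From (J2) we get $K_{k+1}=1/(1+2\theta-\lambda(\zeta))$. For $j \leq
k$, apply Lemma~\ref{lm:hyperbolic} with $(q,q')=(y_j,z_j)$,
$\phi=[\tau_1 \cdots \tau_r \neq 0]$ and $g=t^{b_{j+1}-b_j}f_{j+1}$. On the
support of $\phi$, the polynomials $g$ and $f_{j+1}$ have the same zeros.
Hence
\[ K_j=\frac{1+ww'K_{j+1}}{(1+w)(1+w')}, \qquad
w=\theta-a_j(\xi),\quad w'=\theta-a_j(\eta). \]
We may thus restrict all $K_j$ to $\theta=0$. There the recursion reads
\[ K_j=\frac{1-\rho_{a_j}}{1-a_j(\zeta)}+\rho_{a_j}K_{j+1}, \]
because $(1-a(\xi))(1-a(\eta))(1-\rho_a)=1-a(\zeta)$. It follows that
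\[ K_1=\sum_{j=1}^k \frac{\rho_{a_1} \cdots
\rho_{a_{j-1}}(1-\rho_{a_j})}{1-a_j(\zeta)}
+\frac{\rho_{a_1} \cdots \rho_{a_k}}{1-\lambda(\zeta)}
=\sum_I \frac{\pi_I}{1-q_{\sigma,I}(\zeta)}. \]
For the last equality, group the sets $I$ according to the smallest
element of $I \cap \{1,\ldots,k\}$, if there is one.

The factor $U^- \times U^+$ contributes $\prod_{\alpha \in \Phi^+}
(1-1/\alpha(\xi))(1-1/\alpha(\eta))$, which is $\prod_{\alpha \in \Phi^+}
\rho_\alpha^{-1}$. The condition $\tau_1 \cdots \tau_r \neq 0$ on $\CC^r$
contributes $(-1)^r/e_\sigma(\zeta)$. The remaining coordinates have the
same weights as $E$. So, at $\theta=0$,
\[ \frac{J_{(x_\sigma,0)}(1_\Omega)}{J(1_E)}
=\frac{(-1)^r}{\prod_{\alpha \in \Phi^+} \rho_\alpha}
\sum_I \frac{\pi_I}{e_\sigma(\zeta)(1-q_{\sigma,I}(\zeta))}. \]
By \eqref{eq:Brion}, the sum of these terms over $\sigma$ is
$(-1)^r\Psi(\xi,\eta)$.

The formula for the action of $(s_1,s_2,1)$ also defines an automorphism of
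the pair $(X \times E,\Omega)$ when $s_1,s_2$ merely normalise $T$. Hence
the contribution of $(vx_\sigma w,0)$ is that of $(x_\sigma,0)$ evaluated at
$(v^{-1}\xi,w\eta)$. The projection $X \times E \to E$ is proper, and it
pushes $1_\Omega$ forward to the function $\chi_\Omega:p \mapsto
\chi(\Omega_p)$. So (J3) gives
\[ \left.\frac{J(\chi_\Omega)}{J(1_E)}\right|_{\theta=0}
=(-1)^r\sum_{v,w \in W}\Psi(v\xi,w\eta). \]
By (J4), the sum is regular at the origin, and $\chi(\Omega_p)=(-1)^r
\delta(G,S)$ for general $p \in E$. Since $\dim G \equiv r$ modulo $2$,
equation~\eqref{eq:MRW} yields $\ED_{y,z}(G)=\delta(G,S)$ for general $y,z$.

Finally, let $y,z \in S$ be any positive definite matrices. For general
$u$, the critical points of $d_u$ are non-degenerate, by generic smoothness
of the map $(x,a) \mapsto x+a$ from the normal bundle of $G_\CC$ to
$\End(V_\CC)$. They therefore persist under small perturbations of
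$(y,z,u)$, so there are at most $\delta(G,S)$ of them. This completes the
proof of Theorem~\ref{thm:main}.

\subsection*{Groups for which the weights do not matter}

Suppose that $G$ is stable under transposition and that the matrices
$cgg^t$, with $c>0$ and $g \in G$, form an open subset of $S$. Then we can
find a general pair of the form $y=cg^tg$, $z=c'hh^t$ with $g,h \in G$.
Now $\la a,b \ra_{y,z}=cc'\la gah,gbh \ra_{1,1}$, and $a \mapsto gah$
preserves $G$. So $\ED_{y,z}(G)=\ED(G)$, and we obtain the following.

\begin{prop} \label{prop:transitive}
If $G^t=G$ and $\{cgg^t \mid c>0,\ g \in G\}$ is open in $S$, then
$\ED(G)=\delta(G,S)$.
\end{prop}

This applies to $\SL(V)$ with $S=\Sym^2V$, so the number computed in
\cite{BD} is $\delta(\SL(V),\Sym^2V)$. It also applies, with $S=\RR 1$, to
every $G$ that preserves the inner product. Then $\rho_{a_1}=0$ and the sum
in \eqref{eq:Psi} has a single term. A formula for this case was requested
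in \cite{BD}; one can also be had by combining \eqref{eq:MRW} with
\cite{Kir07}.

\section{Groups with a general inner product}
\label{sec:general}

In this section $S=\Sym^2V$. Inner products on $V$ correspond to the pairs
$(y,y^{-1})$. These are not general in $S \times S$, so a further argument
is needed. Let $e$ be the largest multiplicity of a non-zero weight of a
one-parameter subgroup $\CC^* \to T$ on $V_\CC$.

\begin{thm} \label{thm:general}
For every inner product on $V$, the ED degree of $G$ in the ordinary
Frobenius norm is at most $\delta(G,\Sym^2V)$. A general inner product
attains this bound provided that
\begin{equation} \label{eq:large}
n \geq 2e+2|\Phi|.
\end{equation}
For a fixed group with simple complexified Lie algebra, \eqref{eq:large}
holds for its image in all but finitely many irreducible representations.
\end{thm}

The first statement is contained in Theorem~\ref{thm:main}. For the second,
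regard $y \in S_\CC^*$ as a symmetric map $V_\CC \to V_\CC^*$, and let $D
\subseteq E$ be the smooth irreducible variety of all $(y,y^{-1},\omega,c)$.
We will show that $\Omega \to E$ is a trivial fibration over a neighbourhood
{\em in $E$} of a general point $p \in D$. Then $\chi(\Omega_p)$ is the
general value of $\chi_\Omega$, and \eqref{eq:MRW} gives the result. We work
in a chart $X_\sigma$, with the notation of \eqref{eq:nested}; the finitely
many translated charts are treated in the same way.

\subsection*{Two conditions on the inner product}

All points of a dense open subset $D^\circ \subseteq D$ have the following
properties.
\begin{enumerate}
\item[(a)] For each $j$, the functions $y_1,\ldots,y_j$ on $U^-$ have
independent differentials along their common zero set, and so do
$z_1,\ldots,z_j$ on $U^+$. In particular, these zero sets are empty for
$j>|\Phi^+|$.
\item[(b)] Let $V' \subseteq V_\CC$ be spanned by $\kappa \leq e+|\Phi^+|$
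vectors of the weight basis, and let $V'' \subseteq V_\CC^*$ be spanned by
the corresponding dual vectors. For all $g_\pm \in U^\pm$, the spaces
$A:=g_-V'$ and $B:=V'' \circ g_+$ satisfy $A \cap y^{-1}B=0$.
\end{enumerate}
Indeed, (a) is generic smoothness for the projection to $S_\CC^*$ of the
smooth variety $\{y_1=\ldots=y_j=0\} \subseteq U^- \times S_\CC^*$, and
similarly for $z$. Here we use that $D$ dominates each of $S_\CC^*$ and
$S_\CC$. For (b), the map $y \mapsto yv$ is onto $V_\CC^*$ whenever $v \neq
0$. So for fixed $A$ and $B$, the $y$ that send some non-zero vector of $A$
into $B$ have codimension at least $(n-\kappa)-(\kappa-1)$. By
\eqref{eq:large}, this exceeds $|\Phi|=\dim(U^- \times U^+)$.

Property (b) implies that, for fixed $g_\pm$, the pair of bilinear forms
$(y|_A,y^{-1}|_B)$ is a submersive function of $y$. For its derivative is
$\dot y \mapsto (\dot y|_A,-\dot y|_{y^{-1}B})$, and a symmetric form can
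be prescribed freely on two subspaces that meet in $0$.

\subsection*{Transversality}

For $L \subseteq \{1,\ldots,r\}$ and $1 \leq j \leq k+1$, let $Z_{L,j}
\subseteq X_\sigma \times D^\circ$ be the set where $\tau_i=0$ exactly for
$i \in L$, where $y_i=z_i=0$ for all $i<j$, and where $(y_j,z_j) \neq (0,0)$
in case $j \leq k$. These sets partition $X_\sigma \times D^\circ$. We claim
that for general $p \in D^\circ$ and every $(x,p) \in Z_{L,j}$, those among
the functions
\begin{equation} \label{eq:functions}
\tau_i\ (i \in L), \qquad y_i,z_i\ (i<j), \qquad f_j
\end{equation}
that vanish at $(x,p)$ have independent differentials on $X \times \{p\}$.

For the functions other than $f_j$ this follows from (a), since the three
kinds of functions live on different factors of $X_\sigma$. So consider the
points of $Z_{L,j}$ where $f_j=0$. It suffices to prove independence of the
differentials on $X_\sigma \times D^\circ$. These points then form a smooth
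variety, and generic smoothness of its projection to $D^\circ$ gives the
claim.

Let $\nu$ be the sum of the primitive generators of $\sigma$ indexed by $L$.
A monomial $t^a$ with $a \leq 0$ on $\sigma$ is non-zero on $Z_{L,j}$ if
$a(\nu)=0$, and vanishes there otherwise. Put $\gamma:=b_j(\nu)$ and
$h:=\lambda(\nu)$, so that $\gamma \geq h$. If $\gamma=h$, then $\partial
f_j/\partial \ell \neq 0$. Since $\ell$ can be varied through $\omega$
without changing the other functions in \eqref{eq:functions}, we are done.

Suppose that $\gamma>h$, so that $j \leq k$. Where the $\tau_i$ with $i \in
L$ vanish, we have
\begin{equation} \label{eq:level}
f_j=y_jz_j+\sum_{i>j,\ a_i(\nu)=\gamma} y_iz_it^{a_i-a_j}.
\end{equation}
Let $V'$ be the span of the basis vectors of $\nu$-weight at least
$\gamma-h$. At most $e$ of these have $\nu$-weight equal to $\gamma-h$.
Multiplying the others by a vector of weight $\lambda$ gives independent
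elements of $\Sym^2V_\CC$ of $\nu$-weight greater than $\gamma$. So there
are at most $j-1$ others, and $j-1 \leq |\Phi^+|$ by (a). Thus (b) applies
to $V'$.

Every weight vector of $\Sym^2V_\CC$ of $\nu$-weight at least $\gamma$ lies
in $\Sym^2V'$. Hence the $y_i$ and $z_i$ with $a_i(\nu) \geq \gamma$ are
independent linear functions of $(y|_A,y^{-1}|_B)$, and so they have
independent differentials on $\{x\} \times D^\circ$. By \eqref{eq:level} and
$(y_j,z_j) \neq (0,0)$, the same is true of $f_j$ and the $y_i,z_i$ with
$i<j$. The $\tau_i$ are independent and constant on $\{x\} \times D^\circ$,
so the claim follows.

\subsection*{Local triviality}

Fix $p$ as in the claim. Near a point $(x,p) \in Z_{L,j}$, the complement of
$\Omega$ in $X \times E$ has the equation
\[ \Big(\prod_{i \in L}\tau_i\Big)
\Big(\sum_{i<j}y_iz_it^{b_i-b_1}+f_jt^{b_j-b_1}\Big)=0. \]
Each $t^{b_i-b_1}$ is a unit times a monomial in the coordinates $\tau$
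indexed by $L$. Divide by the unit in the last term, and also by $f_j$ if
$f_j(x,p) \neq 0$, and absorb the remaining units into the $y_i$. The
equation is now a polynomial in holomorphic functions whose differentials on
$X \times \{p\}$ are independent. These functions, together with the
coordinates of $E$, extend to a local coordinate system. So near $(x,p)$ the
pair $(X \times E,\Omega)$ is a product over $E$.

Consequently, the real coordinate vector fields of $E$ lift locally to
vector fields tangent to the complement of $\Omega$. We glue these lifts
with a partition of unity. As $X$ is compact, their flows trivialise
$\Omega$ over a neighbourhood of $p$. This proves the second statement of
Theorem~\ref{thm:general}.

\subsection*{Simple groups}

For the last statement it suffices to show that $e/n \to 0$ along the
irreducible representations. Given a non-trivial one-parameter subgroup
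$\nu$, choose a root $\alpha$ with $\alpha(\nu) \neq 0$. Decompose $V_\CC$
into irreducible modules for the group generated by $T$ and the root groups
of $\pm\alpha$. The weights of each summand form an $\alpha$-string. On such
a string $\nu$ takes distinct values, and the coroot $\alpha^\vee$ takes a
value in $\{0,1\}$ exactly once. So $e$ is at most the sum of two Fourier
coefficients of $s \mapsto \tr \alpha^\vee(\exp(is))$ for some $\alpha$, and
\[ \frac en \leq \max_{\alpha \in \Phi} \frac1\pi \int_0^{2\pi}
\frac{|\tr \alpha^\vee(\exp(is))|}{n}\,ds. \]
At a non-central element of a compact connected simple Lie group, the value
of an irreducible character divided by its degree tends to zero as the
degree grows; see \cite{Hare}. Since $V_\CC$ is irreducible or the sum of
two irreducible modules of equal dimension, dominated convergence finishes
the proof.

\section{Groups with a closed formula}
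\label{sec:closed}

\subsection*{Tori}

If $G_\CC=T$, then there are no roots, the $Q_I$ are polytopes, and each
term of $\Psi$ is regular at the origin. There all $\rho_{a_i}$ vanish, so
only $I=\{1,\ldots,N\}$ contributes, and
\begin{equation} \label{eq:torus}
\delta(G,S)=r!\operatorname{vol}\conv(P \cup \{a_1,\ldots,a_N\}).
\end{equation}
This can also be deduced from \eqref{eq:MRW} and Kouchnirenko's theorem
\cite{Kouchnirenko}. In particular, a compact torus that preserves the inner
product has ED degree $r!\operatorname{vol}P$. So the upper bound for such
tori in \cite{BD} is always attained, as was conjectured there.

\subsection*{The special linear groups}

Let $F$ be $\RR$, $\CC$ or $\HH$, and let $m \geq 2$. We view $\SL_m(F)$ as
a real algebraic group acting on $V=F^m$ with its standard inner product.
Proposition~\ref{prop:transitive} applies with $S$ the space of Hermitian
matrices. The quickest way to the actual numbers, however, is to pass to
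diagonal matrices, as in \cite{BD,DLOT,BikDraisma}, and then use
\eqref{eq:torus}.

\begin{thm}
The groups $\SL_m(\RR)$, $\SL_m(\CC)$ and $\SL_m(\HH)$ have ED degrees
\[ m2^{m-1}, \qquad m(m+1)2^{m-2} \qquad \text{and} \qquad m2^m, \]
respectively.
\end{thm}

The first number is that of \cite{BD}, and the third can also be derived
from it by the method of \cite{BikDraisma}.

For the proof, let $A_\RR \subseteq \SL_m(\RR)$ and $A_\CC \subseteq
\SL_m(\CC)$ be the diagonal subgroups. Both satisfy the hypotheses of
Proposition~\ref{prop:transitive}, with $S$ the space of real diagonal
matrices. For $A_\RR$, the lattice is $\ZZ^m/\ZZ(1,\ldots,1)$, the weights
of $V_\CC$ are the images $\epsilon_i$ of the standard basis, and those of
$S_\CC$ are the $2\epsilon_i$. The simplex $\conv\{\epsilon_i\}$ is a union
of $m$ unimodular simplices with vertex $0$, so $\ED(A_\RR)=m2^{m-1}$.

For $A_\CC$, the lattice is the sum of two copies of the previous one, and
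the polytope in \eqref{eq:torus} is
$Q=\conv\{\epsilon_i,\epsilon_i',\epsilon_i+\epsilon_i'\}$. Represent a
point of $M_\RR$ by $(\mu,\mu') \in \RR^m \times \RR^m$ with $\min_i
\mu_i=\min_i \mu_i'=0$. The least $s \geq 0$ for which this point lies in
$sQ$ is $\sum_i \max(\mu_i,\mu_i')$. Hence
\[ r!\operatorname{vol}Q=\int_{M_\RR} \exp\Big(-\sum_i \max(\mu_i,\mu_i')\Big). \]
The region where $\mu_i=\mu_j'=0$ is an orthant in the other coordinates,
and the integral over it factors. An index with two free coordinates gives a
factor $2$, and any other index gives a factor $1$. Separating $i=j$ from $i
\neq j$, we find
\[ \ED(A_\CC)=m2^{m-1}+m(m-1)2^{m-2}=m(m+1)2^{m-2}. \]

It remains to reduce to these tori. By \cite{DLOT}, a real matrix variety
that is invariant under left and right multiplication by orthogonal matrices
has the same ED degree as its set of diagonal matrices. The variety $\det
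x=\pm1$ consists of two isometric copies of $\SL_m(\RR)$, and its diagonal
part of two isometric copies of $A_\RR$. This settles $F=\RR$.

For $F=\CC$ or $\HH$, orthogonal projection allows us to take $u \in F^{m
\times m}$. Let $K$ be the group of unitary matrices in $G=\SL_m(F)$, and
$K_0$ its diagonal subgroup, which is connected. The space $\Delta$ of
matrices fixed under conjugation by $K_0$ consists of the complex diagonal
matrices if $F=\CC$, and of the real diagonal matrices if $F=\HH$. By the
singular value decomposition, $K \Delta K=F^{m \times m}$. The Zariski
closure of the set of $u$ for which the number of critical points differs
from $\ED(G)$ is a proper $K \times K$-stable subset, so it does not contain
$\Delta$.

Thus we may take $u$ general in $\Delta$. The connected group $K_0$ permutes
the finitely many critical points, so they all lie in $G_\CC \cap
\Delta_\CC$. At a point of this fixed locus, the differential of $d_u$ is
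$K_0$-invariant, and hence vanishes if and only if it vanishes along the
fixed locus. For $F=\CC$ the fixed locus is the complexification of $A_\CC$.
For $F=\HH$ it is given by $(x_1 \cdots x_m)^2=1$, and so consists of two
isometric copies of the complexification of $A_\RR$. The theorem follows.

\subsection*{Groups of rank one}

Suppose that $G_\CC$ is the image of $\SL_2(\CC)$ acting on
$V_\CC=\Sym^m\CC^2$ with $m \geq 1$. Identify $M$ with $\ZZ$. For odd $m$
the positive root is $\alpha=2$ and the highest weight is $m$. For even $m$
they are $\alpha=1$ and $m/2$. Each $Q_I$ is a half-line $(-\infty,q_I]$,
and its integral in \eqref{eq:Psi} equals
\[ \frac1\zeta+\frac{q_I}{1-q_I\zeta}. \]
As $\sum_I\pi_I=1$, the terms $1/\zeta$ contribute
$1/\zeta-1/(\alpha\xi\eta)+1/(\alpha^2\xi\eta\zeta)$ to $\Psi$, and this
cancels in the sum over the sign changes of $\xi$ and $\eta$. It follows
that $\delta(G,S)$ is $4/\alpha^2$ times the coefficient of $\xi\eta$ in
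\[ (1-\alpha\xi)(1-\alpha\eta)\sum_I \frac{\pi_I\,q_I}{1-q_I\zeta}. \]
Let $q$ be the value of $q_I$ for $I=\{1,\ldots,N\}$, and $q'$ its value
after one copy of the largest weight of $S_\CC$ is removed. Modulo $\xi^2$
and $\eta^2$ we have $\rho_a \equiv a^2\xi\eta$, so the sum over $I$ reduces
to $q/(1-q\zeta)-q^2(q-q')\xi\eta$. We conclude that
\begin{equation} \label{eq:rankone}
\delta(G,S)=\frac{4q}{\alpha^2}\left((q-\alpha)^2+qq'\right).
\end{equation}
For $\SL_2$ in its standard representation with $S=\Sym^2V$, we have
$(\alpha,q,q')=(2,2,1)$. The result is $4$, in agreement with $n2^{n-1}$.

\begin{thm} \label{thm:rankone}
Let $m \geq 2$. For general $y,z \in \Sym^2V$, and also for the ordinary
Frobenius norm of a general inner product, the ED degree of $G$ is
$8m(m-1)(2m-1)$ if $m$ is odd and $4m(m-1)(2m-1)$ if $m$ is even. If $m$ is
even and $G$ preserves the inner product, then $\ED(G)=m^3-2m^2+2m$.
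\end{thm}

The three numbers are the values of \eqref{eq:rankone} at
$(\alpha,q,q')=(2,2m,2m-2)$, $(1,m,m-1)$ and $(1,m/2,m/2)$. For a general
inner product, Theorem~\ref{thm:general} applies when $m \geq 5$, and its
proof covers the smaller $m$ as well. Indeed, \eqref{eq:large} served only
to obtain (b), which was used only in the case $\gamma>h$. Here (a) gives
$j \leq 2$, and the two largest weights of $\Sym^2V_\CC$ have multiplicity
one, so \eqref{eq:level} reads $f_j=y_jz_j$. At a zero of $f_j$ in $Z_{L,j}$
exactly one of the two factors vanishes, and the required independence
follows from (a) alone. This proves the theorem.

The last polynomial gives $4,40,156,400$ for $m=2,4,6,8$, which are the
values computed in \cite{BD}. Up to a factor $2$ coming from the centre, it
is the Euler characteristic of a hyperplane section of $\SL_2(\CC)$ found in
\cite{Kaveh,Kir06}. The case $m=2$ also shows that the weighted Procrustes
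problem on $\SO_3$ has $24$ complex critical points, against $4$ for the
unweighted problem.

For $\SL(V)$ and for the groups in Theorem~\ref{thm:rankone}, a general
inner product attains $\delta(G,\Sym^2V)$ even when \eqref{eq:large} fails.
We have not been able to decide whether this always happens.

\begin{prb}
Can the condition \eqref{eq:large} be removed from Theorem~\ref{thm:general}?
\end{prb}

\end{document}
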